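# Tight Bounds under SETH for Generating Supermodular Cuts in Network Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Jiang and Shen showed that the defender's value in min-cost flow interdiction is supermodular under attacks on supplies and demands. Each of the resulting facet-defining cuts takes one flow computation per attackable node. We determine how far this cost can be reduced. Consider a network of size $m$ with integer data, $N$ attackable nodes, and a given bound $L$ on the optimal node prices. We compute a cut that is tight at a given attack and defines a face of dimension at least $k$ in time $m+km\min\{1,L/N\}$, up to a factor $m^{o(1)}$ and a polynomial in the bit length. Whenever this bound is polynomially superlinear, the Strong Exponential Time Hypothesis (SETH) excludes every deterministic algorithm that is faster by a polynomial factor, although the algorithm may choose its cut. For facets, the lower bound $m\min\{N,L\}$ survives polynomial preprocessing and amortization over many attacks. It also holds for capacitated facility location and, with unrestricted prices, for planar networks of treewidth three. In contrast, one new flow computation gives an undominated cut, and one gives a facet in any submodular instance of maximum flow interdiction.

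## 1 Introduction

In min-cost flow (MinCF) interdiction, an attacker alters a network and a defender then routes flow at least cost. Let $\mathcal G=(\mathcal V,\mathcal A)$ be a directed network, possibly with parallel arcs, of size $m=|\mathcal V|+|\mathcal A|$. Its attackable nodes are named $1,\dots,N$. An attack $x\in\{0,1\}^N$ on supplies and demands leaves the defender with the value

$$\phi(x)=\min\{c^\top y:\ Ty\ge d(x),\ 0\le y\le f\},\qquad d(x)=d+\sum_{i=1}^N\delta_ix_ie_i, \tag{1}$$

where $(Ty)_v$ is the net inflow of node $v$ and $\delta\ge0$.

Zhou, Jiang and Shen [1, Section 2.1] proved that $\phi$ is supermodular. They solve the attacker's problem by branch-and-cut, enforcing $\theta\le\phi(x)$ through the inequalities

$$\theta\le\phi(\emptyset)+\sum_{j=1}^N\big[\phi(\{\sigma_1,\dots,\sigma_j\})-\phi(\{\sigma_1,\dots,\sigma_{j-1}\})\big]x_{\sigma_j}. \tag{2}$$

Here $\sigma$ is an ordering that lists the nodes attacked by the incumbent $\hat x$ first.

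Evaluating (2) directly takes $N+1$ flow computations, and there are several reasons to expect savings. Consecutive problems differ in one demand. The ordering is largely free. The network stays the same throughout the search. One could also settle for less than a facet, so we measure the strength of a cut as follows.

**Definition 1.** A *cut* is an affine function $\ell(x)=\beta_0+\beta^\top x$ with $\ell\ge\phi$ on $\{0,1\}^N$. It is *tight* at a binary point $x$ if $\ell(x)=\phi(x)$. Its *dimension* is the affine dimension of its tight points, and a cut of dimension $N$ is a *facet*. A cut is *undominated* if no other cut lies below it on $\{0,1\}^N$.

For $1\le k\le N$, the problem $\mathrm{CUT}(k)$ gives an instance and an incumbent $\hat x$. It asks for any cut of dimension at least $k$ that is tight at $\hat x$.

**Example 1.** Three attackable nodes with $\delta_i=1$ draw from a hub, which is fed by three unit arcs of costs $1$, $2$ and $6$. Then $\phi$ equals $0,1,3,9$ under $0,1,2,3$ attacks. The cuts $x_1+2x_2+6x_3$ and $x_1+4x_2+4x_3$ are both undominated and tight at $(1,0,0)$. The first is a facet, and the second has dimension $2$.

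The dual of (1) maximizes, over node prices $\lambda\ge0$, the function

$$\Phi_x(\lambda)=d(x)^\top\lambda-\sum_{a=(u,v)\in\mathcal A}f_a(\lambda_v-\lambda_u-c_a)^+. \tag{3}$$

We make two assumptions.

**Assumption 1 (Integer data and complete recourse).** All data are integers of at most $B$ bits, and the defender's problem is feasible under every attack.

**Assumption 2 (Price bound).** An instance of (1) includes a positive integer $L$ such that, for every $x$, some optimal price vector lies in $[0,L]^{\mathcal V}$.

The second assumption loses no generality, since $L=1+\sum_a|c_a|$ always qualifies. If unmet demand can be bought at every node for a fixed unit penalty, then that penalty qualifies too.

### 1.1 Review of Related Literature

Inequality (2) is due to Edmonds [2], and its counterpart for submodular functions is due to Nemhauser and Wolsey [3]. With almost-linear flow algorithms [4, 5], the procedure of [1] takes time $Nm^{1+o(1)}$ per cut. In classical Benders decomposition, one linear program yields an undominated cut [6] and, generically, a facet [7]. Those methods bound a convex value function from below. Here it must be bounded from above at binary points.

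For maximum flows whose varying arcs all leave the source, a whole chain of values can be obtained from lexicographic or parametric flows [8, 9]. Our algorithms extend the lexicographic idea. They also use the layered minimum-cut representation of (3) [10, 11] and the monotonicity of optimal prices [12].

SETH lower bounds are known for incremental maximum flow [13] and for maximum flows between prescribed terminal pairs [14]. In those problems the input dictates which values must be computed. A cut generator chooses its own values, and the values it sees come from a supermodular function. We know of no earlier superlinear lower bound for generating these cuts.

Our reductions split the variables of a formula as in Williams [15]. They absorb preprocessing through an unbalanced split, as in Abboud and Vassilevska Williams [16]. The device of expensive arcs that cancel earlier flow comes from Zadeh [17]. Our planar gadget adapts the recursive counting network of Disser and Skutella [18].

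### 1.2 Preliminaries

We rely on two published theorems.

**Theorem 1** ([2]). *If $\phi$ is supermodular, then the right-hand side of (2) is a cut for every ordering $\sigma$.*

**Theorem 2** ([5, Theorem 1.1]). *A minimum-cost flow in a network of size $m$ with $B$-bit integer data can be computed deterministically in time $m^{1+o(1)}B^{O(1)}$.*

SETH [19] states that for every $\varepsilon>0$ there is a $q$ such that no deterministic algorithm decides the satisfiability of $q$-CNF formulas with $\nu$ variables in time $O(2^{(1-\varepsilon)\nu})$.

The *tension* of an arc $(u,v)$ under prices $\lambda$ is $\lambda_v-\lambda_u$. We call $\lambda$ a *certificate* for a flow if arcs with tension above their cost are saturated and arcs with tension below their cost are empty. A node has *surplus* if its constraint in (1) is strict. By complementary slackness, a feasible flow and a vector $\lambda\ge0$ are both optimal exactly when $\lambda$ is a certificate that vanishes at all nodes with surplus.

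For $S'\subseteq S''\subseteq[N]$, a *block cut* for $(S',S'')$ is a vector $\beta$ indexed by $S''\setminus S'$ such that

$$\phi(S'\cup X)\le\phi(S')+\beta(X)\quad\text{for all }X\subseteq S''\setminus S',$$

with equality at $X=S''\setminus S'$. The following standard facts are proved in Appendix A.1.

**Lemma 1.** *Let $\phi$ be supermodular.*

*(i) Let $\emptyset=S_0\subset\dots\subset S_r=[N]$, and let $\beta$ concatenate block cuts for the pairs $(S_{j-1},S_j)$. Then $\phi(\emptyset)+\beta^\top x$ is an undominated cut that is tight at every $S_j$.*

*(ii) If a cut of dimension at least $k$ is tight at $\hat x$, then it is tight on a chain of at least $k+1$ sets that includes $\hat x$.*

### 1.3 Contributions of the Paper

We write $O^*$ to suppress factors $m^{o(1)}B^{O(1)}$. All lower bounds assume SETH, concern deterministic algorithms, and hold up to a factor $m^\varepsilon$ for every $\varepsilon>0$.

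1. We solve $\mathrm{CUT}(k)$ for model (1) in time $O^*(m+km\min\{1,L/N\})$. We prove a matching lower bound for all polynomial relations among $m,N,k,L$ that make this time superlinear. Thus, with unrestricted prices, each dimension of a cut costs one flow computation.

2. A facet takes time $O^*(m\min\{N,L\})$, and this remains optimal after polynomial preprocessing and on average over many incumbents. The lower bound extends to capacitated facility location. With unrestricted prices it extends to planar networks of treewidth three. Without preprocessing, a lower bound of $mN$ also holds for attacks on capacities or costs, under either topological condition of [1].

3. In two cases we remove the factor $N$ altogether. An undominated cut for (1) needs one flow computation per incumbent, after two initial ones. A facet for a submodular instance of maximum flow (MaxF) interdiction needs one MinCF computation.

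### 1.4 Structure of the Paper

Section 2 gives the algorithms, and Section 3 gives the matching lower bounds. Section 4 treats other attack models, and Section 5 concludes. Proofs are collected in Appendix A.

*Notations:* We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$ and $\beta(X)=\sum_{i\in X}\beta_i$. The vector $e_v$ is a unit vector and $1_Q$ is the indicator vector of $Q$. Attacks are identified with subsets of $[N]$, and $|x|$ is the number of attacked components.

## 2 Upper Bounds for Cut Generation

### 2.1 Undominated Cuts from One Flow

The difference between two optimal flows decomposes into cycles and into paths that end at the newly attacked nodes. Charging each node for its own paths gives a block cut. The details are in Appendix A.2.

**Proposition 1.** *Given optimal flows of (1) for attacks $S'\subseteq S''$, a block cut for $(S',S'')$ can be computed in time $O^*(m)$.*

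Apply this to the chain $\emptyset\subseteq\hat x\subseteq[N]$. By Lemma 1(i), we obtain an undominated cut that is tight at $\hat x$. The flows for $\emptyset$ and $[N]$ are computed once, and the flow for $\hat x$ is needed anyway to evaluate the incumbent.

### 2.2 Special Case: Maximum Flow Interdiction

Let $\psi(x)$ be the maximum flow value from a source to a sink when attackable arc $i\in[N]$ has capacity $f_i-\delta_ix_i$, where $0\le\delta_i\le f_i$. Multiple sources, or multiple sinks, can be merged into one. The attacker minimizes $\psi$, so we seek cuts for $\phi=-\psi$. The next result is proved in Appendix A.3.

**Proposition 2.** *Suppose that $\psi$ is submodular. For any ordering, all coefficients of (2) can be read off one minimum-cost flow in a network of size $O(m)$.*

The attackable arcs may lie anywhere in the network. Hence Proposition 2 applies under each submodularity condition for MaxF interdiction in [1], including the series-parallel condition used in its experiments.

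### 2.3 Cuts of Prescribed Dimension

We return to model (1). Along a chain of attacks, each price rises by at most $L$. Some $k$ consecutive attacks therefore raise the prices by only $O(kL/N)$ on average. On that part of the chain, the problem becomes a small submodular MaxF instance, to which Proposition 2 applies. Proposition 1 handles the rest of the chain. Appendix A.4 gives the proof.

**Proposition 3.** *For model (1), $\mathrm{CUT}(k)$ can be solved deterministically, with an undominated cut, in time*

$$O^*\big(m+km\min\{1,L/N\}\big).$$

*Inequality (2) can be computed for any prescribed ordering in time $O^*(m\min\{N,L\})$.*

## 3 Lower Bounds for Cut Generation

### 3.1 Testers and Clocks

Let $\mathcal F$ be a list of $n$ nonempty subsets of $[D]$. For $Q\subseteq[D]$, let $\chi(Q)$ be the number of members of $\mathcal F$ contained in $Q$. Our first building block evaluates $\chi$.

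**Definition 2.** A *tester* for $\mathcal F$ consists of a network $H$ with nonnegative costs, demands $d^H$, nodes $o,v_1,\dots,v_D$, and positive integers $\omega_1,\dots,\omega_D,M$. For every $\kappa\in\{0,1,2\}^D$, the demands

$$d^H+\sum_{p=1}^D\kappa_p\omega_p(e_{v_p}-e_o) \tag{4}$$

must be met exactly by a flow that has a certificate with entries in $[0,M]$ and has cost $E(\kappa)+\chi(\operatorname{supp}\kappa)$. Once the tester is built, $E(\kappa)$ must be computable in time $(D+\log n)^{O(1)}$.

Appendix A.5 constructs two testers.

**Lemma 2.** *In time $n(D+\log n)^{O(1)}$, one can build a tester of size $O(nD)$ with $O(D+\log n)$-bit data that has either one of the following properties:*

*(i) $M=1$;*

*(ii) $d^H=0$, all $v_p$ equal one node $v$, and $H$ together with the edge $ov$ is planar and has treewidth at most three.*

The second building block is a *clock*. As a single demand grows, it presents arbitrary sets $A_1,\dots,A_K\subseteq[D]$ to the tester, one after another. Supermodularity is no obstacle, because the clock raises all prices in $H$ by $M$ at each stage.

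Fix a stage length $R\ge1$. Put $A_0=\emptyset$ and $U=\sum_p\omega_p$. Let $v(p,Q)=v_p$ if $p\in Q$, and $v(p,Q)=o$ otherwise. Add nodes $s$ and $t$ to $H$, together with the following arcs.

- **Stage arcs.** For $j\in[K]$ and $p\in[D]$, add $(s,v(p,A_{j-1}))$ and $(v(p,A_j),t)$, each with capacity $\omega_p$ and cost $jM$.
- **Pause arcs.** For $j\in[K]$, add $(s,t)$ with capacity $(R-1)U$ and cost $(2j+1)M$.
- **Backup arcs.** These leave $s$ and have cost $(2K+2)M$. With tester (i) they lead to all other nodes, including nodes attached later. With tester (ii) they lead to $t$, $o$ and $v$.

The capacity of each backup arc exceeds the total positive demand under any attack. The supply of $s$ exceeds the total capacity of its arcs. Appendix A.6 proves the following.

**Lemma 3.** *Let $Q\subseteq[D]$, let $0\le i\le KR$ be an integer, and put $j=\lceil i/R\rceil$. Give $H$ the demands (4) for $\kappa=1_Q$, and give $t$ the demand $iU$. Then the minimum cost is $G(Q,i)+\chi(Q\cup A_j)$, where*

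$$G(Q,i)=E(1_Q+1_{A_j})+MU\big[j(j+1)+(R-1)(j^2-1)+(2j+1)(i-1-(j-1)R)\big].$$

*Some optimal price vector equals $0$ at $s$, lies in $[jM,(j+1)M]$ on $H$, and equals $(2j+1)M$ at $t$.*

### 3.2 Cuts of Prescribed Dimension

Let each attack add $U$ to the demand at $t$, so that $\phi$ depends only on the number of attacks. A cut of dimension $k$ is tight at $k$ different positive cardinalities. Whichever ones the algorithm chooses, they involve at least $k/R$ stages of the clock. This leads to the following bound, proved in Appendix A.7.

**Proposition 4.** *Assume SETH. Fix $0<\gamma\le\alpha\le1$ and $\eta>0$ such that $\tau=\gamma+\min\{0,\eta-\alpha\}$ is positive. For no $\varepsilon>0$ does a deterministic algorithm solve $\mathrm{CUT}(k)$ in time $m^{1+\tau-\varepsilon}B^{O(1)}$ on the instances of (1) with*

$$N=\Theta(m^\alpha),\qquad k=\Theta(m^\gamma),\qquad L=\Theta(m^\eta).$$

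On these instances $km\min\{1,L/N\}=\Theta(m^{1+\tau})$, so the exponent in Proposition 3 is optimal. When $\tau\le0$, that algorithm already runs in almost-linear time.

### 3.3 Facets for Many Incumbents

Branch-and-cut asks for many cuts on one network, so it could try to reuse earlier work. To exclude this, we let the incumbent encode a second query. The encoding is redundant enough to survive $K$ further attacks of the algorithm's choice. The proof is in Appendix A.8.

**Proposition 5.** *Assume SETH, and fix $\alpha\in(0,1]$, $\varepsilon>0$ and $P\ge1$. No deterministic algorithm, given an instance of (1) and a list of $J$ incumbents, returns a tight facet for each incumbent in total time*

$$\big(m^P+Jm^{1+\alpha-\varepsilon}\big)B^{O(1)}.$$

*This holds on each of the following classes:*

*(i) instances with $N\le m^\alpha$ and $L\le m^\alpha$;*

*(ii) instances with $N\le m^\alpha$ whose network is planar and has treewidth at most three.*

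The algorithm may see all incumbents in advance. The bound therefore covers warm starts, parametric methods and precomputed data structures. With unrestricted prices, none of them can beat the procedure of [1], implemented with Theorem 2, by a polynomial factor in the worst case.

#### 3.3.1 Special Case: Capacitated Facility Location Interdiction

In the facility location model of [1, Section 2.1.1], every arc leads from a supply node to a demand node, and there are no parallel arcs. A standard node-splitting argument, given in Appendix A.9, transfers our bounds to it.

**Corollary 1.** *Propositions 4 and 5(i) hold for capacitated facility location interdiction.*

## 4 Other Attack Models

### 4.1 Attacks on Flow Capacities and Cost Coefficients

Suppose that an attack lowers the capacity of an arc or raises its cost. By [1, Sections 2.2 and 2.3], the value function is supermodular if any two attackable arcs have opposite directions in every undirected path through both. It is submodular if they always have the same direction. Appendix A.10 shows that neither condition makes facets cheaper.

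**Proposition 6.** *Assume SETH, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. Choose capacity attacks or cost attacks, and choose either of the two conditions. No deterministic algorithm finds a facet that is tight at $\hat x=0$ in time $m^{1+\alpha-\varepsilon}B^{O(1)}$ on all such instances with $N\le m^\alpha$ attackable arcs. This holds even for planar networks of treewidth at most three.*

In all four cases, $N+1$ flow computations produce such a facet, so the exponent is again optimal.

### 4.2 Attacks with Linear Costs

Suppose that the attacker in (1) has no budget but pays $\rho_i\ge0$ for attack $i$. Supermodularity makes this problem polynomially solvable. The next result, proved in Appendix A.11, shows that the cost of one facet cannot be avoided by solving it without cuts.

**Proposition 7.** *Assume SETH, and fix $\alpha\in(0,1]$ and $\varepsilon>0$. No deterministic algorithm computes $\max_{x\in\{0,1\}^N}\{\phi(x)-\rho^\top x\}$ in time $m^{1+\alpha-\varepsilon}B^{O(1)}$ on all instances of (1) with $N,L\le m^\alpha$.*

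## 5 Conclusions

Under SETH, a cut of dimension $k$ for attacks on supplies and demands takes deterministic time $m+km\min\{1,L/N\}$, up to subpolynomial factors and the dependence on bit length. The cut generation of [1] can be accelerated by a polynomial factor when prices are small, when the instance is a submodular MaxF problem, or when cuts of low dimension suffice. For facets with unrestricted prices it cannot.

These are worst-case bounds on the time per cut. We have not tested whether the cheaper cuts shorten a complete branch-and-cut run. We also leave open whether preprocessing helps when $k$ is much smaller than $N$, and how fast MinCF facets can be generated on series-parallel networks.

## Appendix A Proofs

### A.1 Proof of Lemma 1

(i) For $X\subseteq[N]$, put $X_j=X\cap(S_j\setminus S_{j-1})$. Supermodularity, applied to $X\cap S_j$ and $S_{j-1}$, gives

$$\phi(X\cap S_j)-\phi(X\cap S_{j-1})\le\phi(S_{j-1}\cup X_j)-\phi(S_{j-1})\le\beta(X_j).$$

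Summing over $j$ proves validity. Summing the equalities $\beta(S_j\setminus S_{j-1})=\phi(S_j)-\phi(S_{j-1})$ proves tightness.

Suppose that a cut lies below this one. Their difference is affine, nonnegative on the cube, and zero at $\emptyset$ and $[N]$. Hence it is identically zero.

(ii) The function $\ell-\phi$ is nonnegative and submodular, so the tight sets are closed under union and intersection. Extend $\hat x$ to a maximal chain $C_0\subset\dots\subset C_r$ of tight sets.

By maximality, every tight set $X$ satisfies $C_0\subseteq X\subseteq C_r$ and $(X\cap C_j)\cup C_{j-1}\in\{C_{j-1},C_j\}$. Thus $X$ is the union of $C_0$ and some of the $r$ differences $C_j\setminus C_{j-1}$. The dimension is therefore at most $r$, and so $r\ge k$. ∎

### A.2 Proof of Proposition 1

Let $y'$ and $y''$ be the two flows. Add a node $u_0$, and let the surplus of each node $v$ travel on a free uncapacitated arc $(v,u_0)$. Then $y''-y'$ has net inflow $\delta_i$ at each $i\in S''\setminus S'$ and net inflow zero at the other original nodes.

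Reverse the arcs on which this difference is negative, and negate their costs. Decompose the resulting flow into cycles and paths from $u_0$ to $S''\setminus S'$. Let $\beta_i$ be the total cost of the path flows that end at $i$.

Adding any subfamily of these paths and cycles to $y'$ gives a vector that lies coordinatewise between $y'$ and $y''$. Such a vector respects all arc bounds. In particular, adding the paths that end in $X$ gives a feasible flow for $S'\cup X$. Hence $\phi(S'\cup X)\le\phi(S')+\beta(X)$.

Adding all the cycles gives a feasible flow for $S'$, so their total cost is nonnegative. Therefore $\beta(S''\setminus S')\le\phi(S'')-\phi(S')$, and equality follows.

To compute $\beta$ without listing the paths, keep a forest of arcs with positive remaining flow, directed toward the roots, in dynamic trees [20]. While some demand remains, find the root $v$ of the tree containing $u_0$.

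- If $v$ has remaining demand, remove as much flow as that demand and the tree path from $u_0$ to $v$ allow. Charge its cost to $v$.
- Otherwise, conservation provides an arc leaving $v$ with positive remaining flow. Link this arc, or cancel the cycle that it closes.

Exhausted arcs are deleted. Each step links an arc, exhausts an arc, or exhausts a demand. Thus there are $O(m)$ tree operations, each taking $O(\log m)$ amortized arithmetic operations. ∎

### A.3 Proof of Proposition 2

Number the attackable arcs in the given order. Split arc $i$ into a permanent arc of capacity $f_i-\delta_i$ and a parallel removable arc of capacity $\delta_i$. Consider a flow of value $w$ that puts $y_i$ on removable arc $i$. Measuring this flow across a minimum cut for the attack $[j]$ gives

$$w-\sum_{i\le j}y_i\le\psi([j]),\qquad j=0,\dots,N. \tag{5}$$

We claim that one flow attains equality for all $j$. Put $\beta_i=\psi([i-1])-\psi([i])$, which lies in $[0,\delta_i]$. Theorem 1, applied to $-\psi$, gives $\psi(X)+\beta(X)\ge\psi(\emptyset)$ for every $X$.

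Lower the capacity of each removable arc $i$ to $\beta_i$. Consider a source-sink cut, and let $X$ index the removable arcs that leave its source side. Its permanent arcs have capacity at least $\psi(X)$, so its total capacity is at least $\psi(X)+\beta(X)\ge\psi(\emptyset)$. Hence some flow has $w=\psi(\emptyset)$ and $y\le\beta$. For this flow the left-hand side of (5) is at least $\psi([j])$, which proves the claim.

Now maximize the sum of the left-hand sides of (5), namely

$$(N+1)w-\sum_{i=1}^N(N+1-i)y_i.$$

After adding a return arc from the sink to the source, this is one minimum-cost circulation problem. By the claim, every optimal solution attains equality throughout (5). Thus $w=\psi(\emptyset)$ and $y_i=\beta_i$ for all $i$. ∎

### A.4 Proof of Proposition 3

Number the attackable nodes so that $\hat x$ is an initial segment. It suffices to find an index $j$ together with the $k$ differences

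$$\phi([i])-\phi([i-1]),\qquad j<i\le j+k. \tag{6}$$

These are block cuts for $k$ single-element blocks. After splitting at $\hat x$, the rest of the chain consists of at most three blocks, which Proposition 1 handles. Lemma 1(i) then gives an undominated cut that is tight at $\hat x$ and at $k+1$ affinely independent points. For $k=N$, this cut is (2) for the chosen ordering.

If $L\ge N$, take $j=0$ and solve $k+1$ flow problems. From now on, let $L<N$.

**Step 1: Monotone prices.** Given an optimal flow for $x$, complementary slackness describes the optimal prices in $[0,L]^{\mathcal V}$ by a feasible system of $O(m)$ integer difference constraints. Its greatest solution $\lambda(x)$ is the vector of shortest-path distances from a root in the constraint graph. In particular, $\lambda(x)$ is integral.

To find these distances, send one unit from the root to every node at minimum cost. The arcs with positive flow lie on shortest paths and reach every node, so a graph search recovers the distances. Thus $\lambda(x)$ is computable in time $O^*(m)$.

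For $x\le x'$, formula (3) gives

$$\Phi_x(\lambda\wedge\lambda')+\Phi_{x'}(\lambda\vee\lambda')\ge\Phi_x(\lambda)+\Phi_{x'}(\lambda'),$$

where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. Hence $\lambda(x)\vee\lambda(x')$ is optimal for $x'$, and so $\lambda(x)\le\lambda(x')$.

**Step 2: A block with a small price rise.** The quantity $\sum_v(1+\deg v)\lambda_v([i])$ is nondecreasing in $i$ and lies in $[0,2mL]$. Consider the first $\lfloor N/k\rfloor\ge N/(2k)$ consecutive blocks of length $k$. Its average rise per block is at most $4mkL/N$.

Repeatedly halve the current range of blocks, keeping the part with the smaller average rise. After $O(\log N)$ price computations, we obtain $S'=[j]$ and $S''=[j+k]$ whose prices $\lambda'$ and $\lambda''$ satisfy

$$\sum_v(1+\deg v)(\lambda''_v-\lambda'_v)\le 4mkL/N. \tag{7}$$

For $S'\subseteq S\subseteq S''$, Step 1 shows that $\phi(S)$ is the maximum of $\Phi_S$ over the integer vectors in $[\lambda',\lambda'']$.

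**Step 3: A MaxF instance.** Create a node $(v,h)$ for every integer $h$ with $\lambda'_v<h\le\lambda''_v$. Interpret $(v,h)$ as the source when $h\le\lambda'_v$, and as the sink when $h>\lambda''_v$.

Join consecutive created nodes by arcs $(v,h+1)\to(v,h)$, with capacity larger than the sum of all the capacities introduced below. The source-sink cuts that avoid these arcs correspond to the integer vectors $\lambda\in[\lambda',\lambda'']$, with source side $\{(v,h):h\le\lambda_v\}$. Write $\bar d=d(S'')$ and add three kinds of arcs.

- For each $a=(u,v)\in\mathcal A$ and each integer $h$, add $(v,h)\to(u,h-c_a)$ with capacity $f_a$. Exactly $(\lambda_v-\lambda_u-c_a)^+$ of these arcs leave the source side. Keep only those incident to a created node. This changes all cut capacities by the same constant.
- If $\bar d_v>0$, join the source to each created node $(v,h)$ with capacity $\bar d_v$. If $\bar d_v<0$, join each such node to the sink with capacity $-\bar d_v$. These arcs contribute a constant minus $\bar d^\top\lambda$.
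- For $i\in S''\setminus S'$, add a node $q_i$ and join each created node $(i,h)$ to it with capacity $\delta_i$. Join $q_i$ to the sink by an arc of capacity $\delta_i(\lambda''_i-\lambda'_i)$, which attack $i$ reduces to zero. With $q_i$ on the cheaper side, these arcs contribute $\delta_i(\lambda_i-\lambda'_i)(1-x_i)$.

By (3) and the max-flow min-cut theorem, the maximum flow under an attack $X\subseteq S''\setminus S'$ is

$$\psi(X)=\text{constant}-\phi(S'\cup X)+\sum_{i\in X}\delta_i\lambda'_i.$$

This function is submodular. By (7), the network has size $O(k+mkL/N)$. Proposition 2 and Theorem 2 now give the differences (6) in time $O^*(m+mkL/N)$. ∎

### A.5 Proof of Lemma 2

**(i) A tester with $M=1$.** Take nodes $o,v_1,\dots,v_D$ and one node for each $b\in\mathcal F$. Add arcs $(o,v_p)$ of cost $1$ and $(v_p,o)$ of cost $0$. For $p\in b$, add an arc $(v_p,b)$ of cost $0$. All capacities are $2n$, and $\omega_p=n$. Let $d^H$ equal $1$ at each $b$, $-n$ at each $v_p$, and $nD-n$ at $o$.

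Given $\kappa$, set

$$\lambda_o=0,\qquad\lambda_{v_p}=\min\{\kappa_p,1\},\qquad\lambda_b=\min_{p\in b}\lambda_{v_p}.$$

Serve each $b$ from a neighbor of least price. If $\kappa_p=0$, then $v_p$ has supply $n$ and sends the unused part to $o$. Otherwise, $v_p$ draws from $o$ both its own demand $n(\kappa_p-1)$ and the units that it passes on. Node $o$ is balanced because the demands sum to zero.

No tension exceeds the cost of its arc, and equality holds on all used arcs. Hence $\lambda$ is a certificate. A member $b$ is served at price $1$ exactly when $b\subseteq\operatorname{supp}\kappa$. The cost is therefore $n|\{p:\kappa_p=2\}|+\chi(\operatorname{supp}\kappa)$.

**(ii) A planar tester.** Put $W_p=7^pD$, $M_p=5^p$ and $\omega_p=3W_{p-1}$. Fix $b\in\mathcal F$, with indicator vector $(b_1,\dots,b_D)$. For a given $\kappa$, define

$$z_p=\sum_{l\le p}\kappa_l\omega_l+\sum_{l>p}b_l\min\{\kappa_l,1\},\qquad p=0,\dots,D.$$

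Then $0\le z_p\le W_p$ and $z_0=|b\cap\operatorname{supp}\kappa|$. The number $z_D$ does not depend on $b$.

We build networks $H_0,\dots,H_D$, independent of $\kappa$, with terminals $s_p$ and $t_p$. The invariant is that $H_p$ has an $s_p$–$t_p$ flow of value $z_p$, with a certificate that lies in $[0,M_p]$ and vanishes at $s_p$.

The network $H_0$ has two arcs from $s_0$ to $t_0$. One has cost $0$ and capacity $|b|-1$, and the other has cost $1$ and capacity $1$. The cheapest flow of value $z_0$ costs $1$ if $b\subseteq\operatorname{supp}\kappa$, and $0$ otherwise. Taking this number as the price of $t_0$ gives a certificate.

To obtain $H_p$, abbreviate $W=W_{p-1}$, and put $W'_1=2W-b_p$ and $W'_2=W'_3=2W$. Add nodes $s_p,t_p$ and the following arcs to $H_{p-1}$. An arc of index $i$ costs $iM_{p-1}$.

| Kind | Arc | Indices $i$ | Capacity |
|---|---|---|---|
| straight | $(s_p,s_{p-1})$ | $0,1,2$ | $W$ |
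| straight | $(t_{p-1},t_p)$ | $0,1,2$ | $W'_{i+1}$ |
| crossing | $(s_{p-1},t_p)$ | $1,2$ | $W$ |
| crossing | $(s_p,t_{p-1})$ | $1,2$ | $W'_i$ |

Let $j=\kappa_p$. Saturate the straight arcs of index below $j$ and the crossing arcs of index at most $j$. Send $z_{p-1}\le W$ units through $H_{p-1}$ and the two straight arcs of index $j$. Leave the other new arcs empty. Flow is conserved at $s_{p-1}$ and $t_{p-1}$, and its value is

$$z_{p-1}+3jW-b_p\min\{j,1\}=z_p.$$

Let $\pi\in[0,M_{p-1}]$ be the old price of $t_{p-1}$. Raise all old prices by $jM_{p-1}$. Give $s_p$ the price $0$ and $t_p$ the price $2jM_{p-1}+\pi$. Straight arcs then have tension $jM_{p-1}$, and crossing arcs have tension $jM_{p-1}+\pi$. Hence the new prices form a certificate in $[0,M_p]$.

The new arcs add the cost

$$M_{p-1}\big(3j^2W-b_p\min\{j,1\}+2jz_{p-1}\big). \tag{8}$$

Finally, connect the $n$ networks $H_D$, one for each $b$, in series from $o$ to $v$. Each carries $z_D=\sum_p\kappa_p\omega_p$ units. Shift their certificates to agree at shared terminals. This gives a certificate in $[0,M]$ with $M=n5^D$.

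The term $E(\kappa)$ is the sum of (8) over all $p$ and $b$. For fixed $\kappa$, expression (8) is affine in $(b_1,\dots,b_D)$. Thus $E(\kappa)$ can be computed from $n$ and the $D$ stored sums $\sum_{b\in\mathcal F}b_p$.

For the topology, ignore directions and parallel arcs. The graph $H+ov$ is a subgraph of one obtained from a cycle by repeatedly gluing copies of $K_4$ along edges. (For $n=1$, start from a single edge.) Gluing along an edge preserves planarity and treewidth at most three. ∎

### A.6 Proof of Lemma 3

Saturate the stage arcs of index at most $j$ and the pause arcs of index below $j$. If $j\ge1$, send $(i-1-(j-1)R)U$ units on pause arc $j$. This amount lies in $[0,(R-1)U]$. Leave the other new arcs empty. Node $t$ then receives $iU$ units.

The net withdrawal from $H$ telescopes to

$$\sum_p\omega_p\big(e_{v(p,A_j)}-e_{v(p,A_0)}\big)=\sum_{p\in A_j}\omega_p(e_{v_p}-e_o).$$

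Inside $H$ we can therefore use the tester's flow for $\kappa=1_Q+1_{A_j}$.

Raise the certificate of that flow by $jM$, and set $\lambda_s=0$ and $\lambda_t=(2j+1)M$. Every stage arc has tension in $[jM,(j+1)M]$. Every pause arc has tension $(2j+1)M$. Every backup arc has tension below its cost.

Thus $\lambda$ is a certificate. Only $s$ has surplus, so the flow and the prices are optimal. Adding up the arc costs gives the stated formula. ∎

### A.7 Proof of Proposition 4

**The reduction from satisfiability.** Take a $q$-CNF formula with $\nu$ variables and $D=\nu^{O(1)}$ distinct clauses. Select $\log_2n$ of the variables. For each assignment to them, put into $\mathcal F$ the set of clauses that it does not satisfy. If one of these sets is empty, the formula is satisfiable and we stop.

An assignment to the other variables satisfies some set $A$ of clauses. It extends to a satisfying assignment exactly when $\chi(A)>0$. In this and the following proofs, $\tilde O$ suppresses factors polynomial in $\nu$.

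**The instances.** Take $n=2^{\lceil\nu/3\rceil}$, which leaves a pool of $2^\nu/n$ sets $A$. Put $m_0=nD$ and

$$K=\big\lceil m_0^{\min\{\alpha,\eta\}}/D\big\rceil,\qquad R=\lceil m_0^\alpha/K\rceil,\qquad N=KR,\qquad k=\lceil m_0^\gamma\rceil.$$

Then $K\le n$, $k\le N$ and $k/R=\Omega(m_0^\tau/D)$.

In each round, take $K$ sets from the pool and build their clock with tester (i). Attach $N$ attackable nodes with demand $0$ and $\delta_i=U$. Each is fed from $t$ by a free arc of capacity $U$. Extend the solution of Lemma 3 by giving these nodes the price of $t$. This shows that

$$\phi(x)=G(\emptyset,|x|)+\chi\big(A_{\lceil|x|/R\rceil}\big). \tag{9}$$

The backup arcs ensure complete recourse. Since costs are nonnegative, some optimal flow carries at most the total positive demand on each arc. This flow saturates no backup arc and leaves surplus at $s$. Hence every optimal price is at most $2K+2$.

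We declare $L=2K+2+\lceil m_0^\eta\rceil$ and pad with isolated nodes so that $m=\Theta(m_0)$. The instance now has the required parameters.

**Using the cut.** Solve $\mathrm{CUT}(k)$ at $\hat x=0$. The returned cut has $\beta_0=\phi(\emptyset)$, and $\beta\ge0$ because $\phi$ is nondecreasing. By Lemma 1(ii), it is tight at points of at least $k$ different positive cardinalities.

To keep the arithmetic short, truncate each $\beta_i$ at $c^\top f$ and round it up to a multiple of $1/(2N)$. The resulting function $\ell$ is still a cut. It exceeds $\phi$ by at most $1/2$ at the formerly tight points.

By sorting the coefficients, compute

$$u_i=\min_{|x|=i}\ell(x)-G(\emptyset,i),\qquad i\in[N].$$

By (9), $u_i\ge\chi(A_{\lceil i/R\rceil})$ for every $i$, and the gap is at most $1/2$ for at least $k$ indices. There are two cases.

- If fewer than $k$ indices have $u_i<1$, then some $\chi(A_j)$ is positive. The formula is satisfiable.
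- Otherwise, those indices identify at least $k/R$ of the $K$ sets as having $\chi=0$. Delete these sets from the pool and start a new round.

When fewer than $K$ sets remain, test them directly in time $\tilde O(n^2)$.

**Running time.** Suppose that an algorithm as in the statement exists. We may assume $\varepsilon\le\tau$. There are $\tilde O(2^\nu/n^{1+\tau})$ rounds, each taking time $\tilde O(n^{1+\tau-\varepsilon})$. The total is $\tilde O(2^{(1-\varepsilon/3)\nu})$ for every $q$, which contradicts SETH. ∎

### A.8 Proof of Proposition 5

**The instance.** Use the tester of Lemma 2 that corresponds to the class, and build the clock with $R=1$. Make the following additions, in which all arcs have cost $0$.

- For each $p\in[D]$, add two *gates* $q_{p,1}$ and $q_{p,0}$, each with supply $K\omega_p$. Add arcs $(v_p,q_{p,1})$ and $(o,q_{p,0})$ of capacity $\omega_p$.
- Give each of these gates $K+1$ attackable nodes, with demand $0$ and attack size $\omega_p+U$. Each such node has an arc of capacity $\omega_p$ from its gate and an arc of capacity $U$ from $t$.
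- Add supply $U$ at $o$ and supply $D(K+1)U$ at $t$.

Thus $N=2D(K+1)$, and the backup arcs ensure complete recourse. With tester (i), $L=2K+2$ is a price bound by the argument in Appendix A.7.

With tester (ii), start from the complete graph on $\{s,t,o,v\}$. The tester is glued along $ov$. Each gate forms a triangle on $vt$ or $ot$, and each attackable node forms a triangle with its gate and $t$. Our network is a subgraph of the result, so it is planar and has treewidth at most three.

**The incumbents.** For $Q\subseteq[D]$, call $q_{p,1}$ *selected* if $p\in Q$, and call $q_{p,0}$ selected otherwise. Let $x^Q$ attack exactly the nodes of the selected gates. We claim that

$$\phi(x)=G(Q,j)+\chi(Q\cup A_j)\qquad\text{if }x\ge x^Q,\ |x|=|x^Q|+j,\ j\le K. \tag{10}$$

Saturate both free arcs into every attacked node. Each selected gate then draws $\omega_p$ units from $v(p,Q)$. Every other gate has at most $K$ attacked nodes and serves them from its own supply.

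What remains is the demand $jU$ at $t$ and the demands (4) for $\kappa=1_Q$ on $H$. Use the flow and the prices of Lemma 3 there. Give the selected gates and the attacked nodes the price $\lambda_t$, which is the largest price. Give the other new nodes the price $0$.

The saturated free arcs now have nonnegative tension, and the empty ones have nonpositive tension. Backup arcs still have tension below their cost. Surplus occurs only at $s$ and at unselected gates, all of which have price $0$. This proves (10).

Let $\ell$ be any facet that is tight at $x^Q$. By Lemma 1(ii), it is tight on a chain of $N+1$ sets through $x^Q$. In particular, its coefficients are differences of values of $\phi$. Validity and (10) now give

$$\min\{\ell(x):x\ge x^Q,\ |x|=|x^Q|+j\}=G(Q,j)+\chi(Q\cup A_j),\qquad j\in[K].$$

One sorting of the coefficients therefore reveals all $K$ values $\chi(Q\cup A_j)$.

**The reduction.** We may assume $\varepsilon\le1$ and $P\ge2$. Put

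$$n=2^{\lceil\nu/(2P)\rceil},\qquad K=2^{\lfloor\alpha\log_2n\rfloor},\qquad J=2^\nu/(nK).$$

Split the variables of the formula into three groups with $n$, $K$ and $J$ assignments. The first group defines $\mathcal F$ as in Appendix A.7. The assignments of the second group define $A_1,\dots,A_K$, and those of the third define $J$ sets $Q$, in both cases as sets of satisfied clauses. The formula is satisfiable exactly when some $\chi(Q\cup A_j)$ is positive.

Pad with isolated nodes until $N\le m^\alpha$. In case (i), this also gives $L\le m^\alpha$. We still have $m=\tilde O(n)$.

Run the supposed algorithm on the $J$ incumbents $x^Q$. Including the time to write the incumbents and decode the facets, the total is

$$\tilde O\big(n^P+Jn^{1+\alpha-\varepsilon}+JK\big)=\tilde O\big(2^{\nu/2}+2^{(1-\varepsilon/(2P))\nu}\big).$$

The exponent does not depend on $q$, which contradicts SETH. ∎

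### A.9 Proof of Corollary 1

The instances built from tester (i) have nonnegative costs. Remove parallel arcs by subdividing each arc, with its cost on the first half and its capacity on both halves. An optimal solution extends by giving each new node the price of the head of its arc.

Put $Z=\sum_af_a+\sum_v|d_v|$. Replace each node $v$ by a facility $v^+$ with supply $Z$ and a site $v^-$ with demand $Z+d_v(x)$. Join $v^+$ to $v^-$ by a free arc of capacity $Z$. Replace each arc $(u,v)$ by $(u^+,v^-)$.

Take an optimal flow and optimal prices in the old network. Send the unused supply of $v^+$ to $v^-$, and give both nodes the price $\lambda_v$. No facility has surplus, and the surplus of $v^-$ equals that of $v$. The new flow and prices are therefore optimal, and the cost is unchanged.

Thus $\phi$, $N$ and the price bound are preserved, while the size grows by a constant factor. ∎

### A.10 Proof of Proposition 6

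Take $n=2^{\lceil\nu/3\rceil}$ and $N=K=2^{\lfloor\alpha\log_2n\rfloor}$. Split the pool of Appendix A.7 into batches of $K$ sets. For each batch, build the clock with tester (ii) and $R=1$.

For real $z\in[0,K]$, let $g(z)$ be the minimum cost when $t$ has demand $zU$. This function is convex and nondecreasing. By Lemma 3, at each integer $i$ it has the value $G(\emptyset,i)+\chi(A_i)$ and the subgradient $(2i+1)MU$. Now give $t$ the demand $KU$.

**Opposite directions.** Add $K$ nodes with supply $U$, each joined to $t$ by an attackable arc of cost $0$ and capacity $U$. These arcs share their head, so they have opposite directions in every path.

An attack either reduces the capacity to zero or raises the cost to $(2K+2)M$. In the second case, the subgradients show that using an attacked arc never pays. In both cases $\phi(x)=g(|x|)$. By Lemma 1(ii), every facet $\ell$ satisfies $\min_{|x|=i}\ell(x)=g(i)$ for all $i$.

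**The same direction.** Add one node with supply $KU$, joined to $t$ by a directed path of $K$ attackable arcs of cost $0$ and capacity $KU$. These arcs have the same direction in every path.

- For capacity attacks, let attack $i$ remove $iU$ units of capacity. Then $\phi(x)=g(\max_i ix_i)$, so $\phi(e_i)=g(i)$.
- For cost attacks, let attack $i$ raise the cost by $\delta_i=(2i+1)M$. Then $\phi(x)=\min_{0\le z\le K}\{g(z)+(K-z)U\delta^\top x\}$. The subgradient at $i$ gives $\phi(e_i)=g(i)+(K-i)U\delta_i$.

Both functions are submodular: the first is a maximum of weights, and the second is a concave function of $\delta^\top x$. Hence $\phi(0)+\sum_i[\phi(e_i)-\phi(0)]x_i$ is a cut.

Any cut that is tight at $0$ has $\beta_i\ge\phi(e_i)-\phi(0)$ for all $i$. If one of these inequalities is strict, then all tight points satisfy $x_i=0$, and the cut is not a facet. Thus the only facet that is tight at $0$ lists the values $\phi(e_i)-\phi(0)$.

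In all four cases, the network remains planar with treewidth at most three. We have $n\le m=\tilde O(n)$, so $N\le m^\alpha$. One facet reveals $\chi$ on the whole batch. The supposed algorithm would therefore decide satisfiability in time

$$\tilde O\Big(\frac{2^\nu}{nK}\,n^{1+\alpha-\varepsilon}\Big)=\tilde O\big(2^{(1-\varepsilon/3)\nu}\big),$$

where we may assume $\varepsilon\le\alpha$. This contradicts SETH. ∎

### A.11 Proof of Proposition 7

Use the batches of Appendix A.10. For each batch, build the instance of Appendix A.7 with $R=1$, $N=K$ and $L=2K+2$, padded so that $L\le m^\alpha$. Put $\rho_i=G(\emptyset,i)-G(\emptyset,i-1)$.

If $\chi$ vanishes on the batch, then $G(\emptyset,i)$ is the minimum cost for demand $iU$. This cost is convex and nondecreasing in $i$, so $0\le\rho_1\le\dots\le\rho_K$. If these inequalities fail, the formula is therefore satisfiable.

If they hold, the cheapest $i$ attacks cost $G(\emptyset,i)-G(\emptyset,0)$. By (9),

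$$\max_x\{\phi(x)-\rho^\top x\}=G(\emptyset,0)+\max_{i\in[K]}\chi(A_i).$$

One call thus tests the whole batch, and the running-time calculation of Appendix A.10 contradicts SETH. ∎
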